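\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title{Spatial Dependence of Daily Exceedances and Annual Maxima under Temporal Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max-stable process can be fitted to daily threshold exceedances or to annual maxima. The two fits describe the same spatial dependence when the days are independent. We ask how far the two dependence structures can differ when the days form an arbitrary stationary sequence with positive extremal index.

On a finite network, two Brown--Resnick variograms can be the daily and the annual one if and only if their difference satisfies the Lang--Schroeder--Sturm inequalities, which govern squared distances in spaces of nonnegative curvature. Most of this freedom disappears on a continuous region. If the daily limit is a rough Brown--Resnick field, clustering with a constant extremal index cannot change the tail dependence at small distances, whatever the annual model. Two power variograms with daily exponent below 2 must coincide, and the extremal index is then forced to be constant in space. For the Smith model, the difference of the inverse covariance matrices is the Hessian of the log extremal index. The Schlather model has no such rigidity. No mixing condition is used.
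\end{abstract}

\section{Introduction}

Rainfall, wind and temperature are recorded day by day at networks of stations. The spatial dependence of their extremes can be studied through the annual maxima or through the days on which a high threshold is exceeded. In both cases the usual models are the max-stable processes of Smith \cite{smith}, Schlather \cite{schlather} and Kabluchko, Schlather and de Haan \cite{ksh}. Padoan, Ribatet and Sisson \cite{prs} fitted max-stable processes to annual maxima by pairwise likelihood. Censored versions for exceedances were given by Jeon and Smith \cite{js} and by Huser and Davison \cite{hd}.

Jeon and Smith connect the daily distribution $F_{DA}$ with the distribution $F_{AM}$ of the maxima over $M$ days by
\begin{equation}\label{e:js}
F_{DA}=F_{AM}^{1/M}.
\end{equation}
This relation lets a fit to daily exceedances estimate the dependence parameter of the annual maxima. It is derived from independence of the days. Storms, however, last for several days and move, so two stations may receive their annual maxima from different days of one storm. We ask what remains of (\ref{e:js}) in that case. If the daily extremes have one variogram, which variograms can the annual maxima have?

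At a single station, $M$ is replaced by $\theta M$, where $\theta$ is the extremal index of Leadbetter \cite{leadbetter}. B\"ucher and Zhou \cite{bz} review the consequences for the two methods of fitting. At several stations the extremal index becomes a function, introduced by Nandagopalan \cite{nanda} and estimated by Robert \cite{robert}, and the dependence structure itself may change. Smith and Weissman \cite{sw} studied this function through moving maxima. Martins and Ferreira \cite{mf} and Ehlert and Schlather \cite{es} showed that it obeys further restrictions; see also \cite{ff}. The closest work to ours is \cite{es}, which bounds the function sharply in terms of the marginal extremal indices and improves the bounds when an extremal coefficient is given. These are bounds on values of the function in a fixed dimension. To our knowledge, the possible pairs of Brown--Resnick laws have not been determined, and the effect of filling a region with stations has not been studied.

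We give an explicit necessary and sufficient condition on the two variograms for any finite network (Theorem \ref{t:network}). We then bound the total change in dependence by a multiple of $\log(1/\theta)$ (Theorem \ref{t:budget}). On a continuous region, we show that (\ref{e:js}) survives temporal dependence for power variograms with exponent below 2: the only possible change is to replace $M$ by $\theta M$, with one $\theta$ for all sites (Theorem \ref{t:rough}). Smoother fields are treated in Theorem \ref{t:smooth}.

Section \ref{s:model} fixes the setting. Section \ref{s:network} deals with finite networks and Section \ref{s:small} with small distances. Three technical proofs are placed in the Appendix.

\section{Modeling of daily and annual extremes}\label{s:model}

\subsection{Stationary sequences and the extremal index}

Maxima, logarithms and inequalities of vectors are taken componentwise, and $\law(\cdot)$ denotes a law. A max-stable distribution on $D$ stations with Fr\'echet margins of index 1 has the form $\exp(-V)$, where
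\[
V(x)=\E\max_i W_i/x_i
\]
for a nonnegative integrable \emph{spectral vector} $W$. Its exponent measure is $\mu(\cdot)=\int_0^\infty P(\zeta W\in\cdot)\,\zeta^{-2}d\zeta$.

Let $X_t=(X_{t1},\dots,X_{tD})$, $t\in\mathbb{Z}$, be strictly stationary with unit Fr\'echet margins, and put $Y_M=\max_{1\le t\le M}X_t$. We use the following conditions as $M\to\infty$, with $V_{DA}$ and $V_{AM}$ given by spectral vectors $W^{DA}$ and $W^{AM}$.
\begin{itemize}
\item[(A1)] $P(X_0\le Mx)^M\to\exp\{-V_{DA}(x)\}$ for all $x>0$.
\item[(A2)] $P(Y_M\le Mx)\to\exp\{-V_{AM}(x)\}$ for all $x>0$.
\item[(A3)] $\theta_i:=\E W_i^{AM}>0$ for all $i$.
\end{itemize}
Then $\E W_i^{DA}=1$, and $\theta_i\le1$ is the extremal index at station $i$. In this normalization, (\ref{e:js}) reads $V_{AM}=V_{DA}$.

\begin{definition}
A pair of max-stable laws on a finite network is \emph{attainable} if some stationary sequence satisfies (A1)--(A3) with these limits. A pair of max-stable fields is \emph{attainable on} $\mathcal S\subset\R^d$ if its restriction to every finite subset of $\mathcal S$ is attainable.
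\end{definition}

The second notion covers every stationary sequence of random fields whose finite-dimensional distributions satisfy (A1)--(A3).

Let $Y$ have the limit law in (A2). By \cite[Proposition 5.17]{resnick}, we have $uP(X_0/u\in\cdot)\to\mu_{DA}$ and $uP(Y/u\in\cdot)\to\mu_{AM}$ vaguely as $u\to\infty$. Vague convergence is metrizable, so we can choose $\lambda_M\to\infty$ so slowly that, with $u_M=\lambda_M M$,
\begin{equation}\label{e:vague}
\lambda_M\sum_{t=1}^M P(X_t/u_M\in\cdot)\to\mu_{DA},\qquad
\lambda_M P(Y_M/u_M\in\cdot)\to\mu_{AM}.
\end{equation}
These limits apply to bounded functions that vanish near the origin and are continuous almost everywhere for the limit measure.

\subsection{Max-stable processes}

Let $G$ be a centered Gaussian field with variogram $\gamma_{jk}=\var\{G(s_j)-G(s_k)\}$. The Brown--Resnick model \cite{ksh} has
\[
W(s)=\exp\{G(s)-\tfrac12\var G(s)\}.
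\]
We call the annual law Brown--Resnick if $W^{AM}(s)$ is $\theta(s)$ times such a field. On a finite network, $G$ may be any centered Gaussian vector, singular or not. On a region we take $G$ with stationary increments and a continuous variogram $\gamma(h)$.

The \emph{power variograms} are $\gamma(h)=(h^T\Sigma^{-1}h)^{\alpha/2}$, with $\Sigma$ positive definite and $0<\alpha\le2$. The case $\alpha=2$ is the Smith model, for which
\begin{equation}\label{e:smith}
W(s)=\exp\{Z^Ts-\tfrac12 s^T\Sigma^{-1}s\},\qquad Z\sim N(0,\Sigma^{-1}).
\end{equation}
In the \emph{Mat\'ern} case, $G$ is stationary with variance $\sigma^2$ and spectral density proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$. In the Schlather model, $W$ is a constant multiple of the positive part of a stationary Gaussian field.

\subsection{Profiles and tail dependence}

The \emph{profile} seen from a base station $i$ is the random vector $\Theta$, with $\Theta_i=1$, defined by
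\begin{equation}\label{e:profile}
\E W_i\cdot\E g(\Theta)=\E[W_i\,g(W/W_i)]=\int_{x_i>1}g(x/x_i)\,\mu(dx).
\end{equation}
In the Brown--Resnick model, Gaussian tilting shows that $(\log\Theta_j)_{j\ne i}$ is normal with
\begin{equation}\label{e:normal}
\text{means }-\gamma_{ij}/2,\qquad\text{covariances }(\gamma_{ij}+\gamma_{ik}-\gamma_{jk})/2;
\end{equation}
see \cite{emks}. For an annual law, the means are increased by $\log(\theta_j/\theta_i)$.

The tail dependence coefficient is $\chi(i,j)=\E\min(W_i/\E W_i,\,W_j/\E W_j)$, so that $2-\chi$ is the pairwise extremal coefficient. If $\E W_i=\E W_j$, then $\chi(i,j)=\E\min(1,\Theta_j)$. In the Brown--Resnick model with $a^2=\gamma_{ij}$, we have $1-\chi=2\Phi(a/2)-1$, which is asymptotic to $a/\sqrt{2\pi}$ as $a\to0$.

\section{Attainable models on a finite network}\label{s:network}

\subsection{The day of the annual maximum}

Consider the day on which station $i$ has its annual maximum. The observations of that day equal the annual maxima at $i$ and lie below them elsewhere. The first proposition records this fact in the limit. It is related to the description of the extremal index through the tail process in \cite{bs}, but it needs no condition on the clusters.

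\begin{proposition}\label{p:day}
Suppose that a pair is attainable, and let $\Theta^{DA}$ and $\Theta^{AM}$ be its profiles seen from station $i$. Then $\Theta^{AM}$ can be coupled with a random vector $\widetilde\Theta$ such that
\[
\widetilde\Theta\le\Theta^{AM}\ \text{a.s.},\qquad
\law(\widetilde\Theta)\le\theta_i^{-1}\law(\Theta^{DA}).
\]
\end{proposition}

\begin{proof}
Let $\tau\in\{1,\dots,M\}$ be the first day with $X_{\tau i}=Y_{Mi}$, and condition on $Y_{Mi}>u_M$. By (\ref{e:vague}) and (\ref{e:profile}), $\lambda_MP(Y_{Mi}>u_M)\to\theta_i$, and the conditional law of $Y_M/Y_{Mi}$ converges to $\law(\Theta^{AM})$. Since $0\le X_\tau/X_{\tau i}\le Y_M/Y_{Mi}$, the two vectors are jointly tight. Let $(\widetilde\Theta,\Theta^{AM})$ be a subsequential limit. The inequality between the vectors passes to this limit. For bounded continuous $g\ge0$,
\[
\E[g(X_\tau/X_{\tau i})\mid Y_{Mi}>u_M]
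\le\frac{\sum_{t=1}^M\E[g(X_t/X_{ti});\,X_{ti}>u_M]}{P(Y_{Mi}>u_M)}
\longrightarrow\frac{\E g(\Theta^{DA})}{\theta_i}.
\]
This gives the inequality between the laws.
\end{proof}

To construct sequences we use moving maxima, as in \cite{sw}. A function $f$ is called homogeneous if $f(cx)=cf(x)$ for $c\ge0$.

\begin{proposition}\label{p:build}
Let $W^{DA}$ be a spectral vector with unit means. Let $Q_1,\dots,Q_r$ be jointly distributed nonnegative random vectors such that
\[
\sum_{k=1}^r\E f(Q_k)\le\E f(W^{DA})
\]
for all homogeneous Borel functions $f\ge0$. Put $W^{AM}=\max_kQ_k$ and suppose that $\E\min_iW_i^{AM}>0$. Then this pair is attained by a finitely dependent sequence whose daily law is exactly $\exp(-V_{DA})$.
\end{proposition}

\begin{proof}
By hypothesis, $\E f(W^{DA})-\sum_k\E f(Q_k)$ is the integral of $f$ against a finite nonnegative measure on $\{x\ge0:\max_ix_i=1\}$. Write it as $c\,\E f(U)$, with $U$ in that set and independent of the $Q_k$. Let $w=\min_iW_i^{AM}$, choose a positive integer $l\ge c/\E w$, and append the vectors
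\[
Q_{r+1}=\dots=Q_{r+l}=\frac{c}{l\,\E w}\,w\,U\le W^{AM}.
\]
With $m=r+l$, we still have $\max_{k\le m}Q_k=W^{AM}$, and now $\sum_{k\le m}\E f(Q_k)=\E f(W^{DA})$.

For each $v\in\mathbb Z$ take an independent Poisson process $\{\zeta_{vj}\}_j$ with intensity $\zeta^{-2}d\zeta$, marked by independent copies $(Q_k^{v,j})_{k\le m}$ of $(Q_k)_{k\le m}$. Define
\[
X_t=\max_{k\le m}\max_j\zeta_{t-k,j}\,Q_k^{t-k,j}.
\]
This sequence is stationary and $(m-1)$-dependent, and
\[
-\log P(Y_M\le Mx)=\frac1M\sum_{v\in\mathbb Z}\E\max_{k:\,1\le v+k\le M}\ \max_i\frac{Q_{ki}}{x_i}.
\]
For $M=1$ the right side is $V_{DA}(x)$. For $M\ge m$, there are $M-m+1$ terms equal to $V_{AM}(x)$ and at most $2m$ other nonzero terms, each no larger than $V_{AM}(x)$. Hence (A1) and (A2) hold.
\end{proof}

\subsection{A criterion for the two variograms}

A symmetric matrix $C$ is \emph{copositive} if $w^TCw\ge0$ for all $w\ge0$. Two normal vectors can be ordered almost surely only if their covariance matrices are equal, while copositivity of the difference is necessary for the increasing convex order; see M\"uller \cite{muller}. We show that copositivity is sufficient for an almost sure ordering once a bounded change of measure is allowed.

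\begin{proposition}\label{p:gauss}
Let $\xi\sim N(m,A)$ and $\eta\sim N(m',B)$ in $\R^p$, where $A$ and $B$ may be singular. Suppose that $B-A$ is copositive and $m'_j<m_j$ for all $j$. Then there are a constant $K<\infty$ and a random vector $\widetilde\xi$, coupled with $\xi$, such that $\widetilde\xi\le\xi$ a.s.\ and $\law(\widetilde\xi)\le K\law(\eta)$.
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{t:network}
Let $\gamma_{DA}$ and $\gamma_{AM}$ be variogram matrices on $D$ stations, and put $\Delta=\gamma_{DA}-\gamma_{AM}$. The following are equivalent.
\begin{itemize}
\item[(i)] The pair of Brown--Resnick laws is attainable for some $\theta_1,\dots,\theta_D>0$.
\item[(ii)] For every station $i$ and all weights $w_j\ge0$,
\begin{equation}\label{e:lss}
\sum_{j,k\ne i}w_jw_k\,(\Delta_{ij}+\Delta_{ik}-\Delta_{jk})\ge0 .
\end{equation}
\item[(iii)] For every sufficiently small $\theta>0$, the pair with $\theta_1=\dots=\theta_D=\theta$ is attained by a finitely dependent sequence whose daily law is exactly Brown--Resnick.
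\end{itemize}
These conditions imply that $\gamma_{AM}\le\gamma_{DA}$ and that $\sqrt{\Delta}$ satisfies the triangle inequality.
\end{theorem}

\begin{proof}
With one nonzero weight, (\ref{e:lss}) says that $\Delta_{ij}\ge0$. With two, it says in addition that $\Delta_{ij}+\Delta_{ik}-\Delta_{jk}\ge-2\sqrt{\Delta_{ij}\Delta_{ik}}$, which is the triangle inequality for $\sqrt\Delta$. This proves the last assertion. Clearly (iii) implies (i).

Assume (i). Proposition \ref{p:day} gives, for $w\ge0$ and $x\in\R$,
\begin{equation}\label{e:half}
\theta_i\,P(w^T\log\Theta^{AM}\le x)\le P(w^T\log\Theta^{DA}\le x).
\end{equation}
Both variables are normal, possibly degenerate. Letting $x\to-\infty$ shows that the variance on the left is at most the variance on the right. By (\ref{e:normal}), this is (\ref{e:lss}).

Assume (ii) and fix a base station $i$. Let $\xi$ and $\eta$ be the normal vectors (\ref{e:normal}) for $\gamma_{AM}$ and $\gamma_{DA}$, with covariance matrices $A$ and $B$. Then $B-A$ is copositive and $\E\xi_j-\E\eta_j=\Delta_{ij}/2$. Split the coordinates into block 0, where $\Delta_{ij}=0$, and block 1, where $\Delta_{ij}>0$.

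If $\Delta_{ij}=0$, the triangle inequality gives $\Delta_{jk}=\Delta_{ik}$ for all $k$, so row $j$ of $B-A$ vanishes. Thus $\xi_{(0)}$ and $\eta_{(0)}$ have the same law. The regression of block 1 on block 0 also has the same matrix $T=A_{10}A_{00}^{+}$ for both vectors, where $+$ denotes the pseudoinverse. The residuals $\xi_{(1)}-T\xi_{(0)}$ and $\eta_{(1)}-T\eta_{(0)}$ are independent of the respective blocks 0. Their covariance matrices differ by the copositive matrix $(B-A)_{11}$, and their means differ by $\Delta_{ij}/2>0$.

Apply Proposition \ref{p:gauss} to the residuals, leave block 0 unchanged, and exponentiate. We obtain a Markov kernel that sends the profile $\Theta$ of $\gamma_{AM}$ to a vector $\widetilde\Theta^{(i)}$ with
\[
\widetilde\Theta^{(i)}\le\Theta,\qquad\widetilde\Theta^{(i)}_i=1,\qquad
\law(\widetilde\Theta^{(i)})\le K_i\law(\Theta^{DA}).
\]

Now let $W$ be the Brown--Resnick spectral vector of $\gamma_{AM}$ with unit means. Since $W_i>0$, the law of $W/W_i$ is equivalent to that of $\Theta$. For each $i$, apply the $i$th kernel to $W/W_i$, and let $Q_i$ be the result multiplied by $\theta W_i$. Then $Q_i\le\theta W$ with equality in coordinate $i$, so $\max_iQ_i=\theta W$. For homogeneous $f\ge0$, two uses of (\ref{e:profile}) give
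\[
\E f(Q_i)=\theta\,\E f(\widetilde\Theta^{(i)})\le\theta K_i\,\E f(\Theta^{DA})=\theta K_i\,\E f(W^{DA}).
\]
Proposition \ref{p:build} yields (iii) for all $\theta\le1/\sum_iK_i$.
\end{proof}

The inequalities (\ref{e:lss}) are known in metric geometry. Lang and Schroeder \cite{ls} and Sturm \cite{sturm} showed that they hold for squared distances in every Alexandrov space of nonnegative curvature. Lebedeva and Petrunin \cite{lp} proved that a metric space with at most five points satisfies them if and only if it embeds isometrically in a complete Riemannian manifold of nonnegative curvature. For $D\le5$, therefore, the two variograms can occur together exactly when $\gamma_{DA}-\gamma_{AM}$ is the matrix of squared distances between $D$ points, not necessarily distinct, of such a manifold.

\begin{example}\label{x:network}
(a) For three stations, the criterion is that $\sqrt\Delta$ is a pseudometric. For four stations this is not enough. If one station is at distance 1 from three others, which are at distance 2 from each other, then unit weights give $-6$ in (\ref{e:lss}).

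(b) The difference $\Delta$ need not be a variogram. Let $\sqrt\Delta$ be the arc distance between four equally spaced points on a circle of length 4. For $i=1$, the left side of (\ref{e:lss}) is $2(w_2-w_4)^2+8w_3(w_2+w_3+w_4)\ge0$, and the other stations are symmetric. Yet $c^T\Delta c=8>0$ for $c=(1,-1,1,-1)^T$. Both this $\Delta$ and the one in (a) are differences of variograms: take all off-diagonal entries of $\gamma_{AM}$ equal to a large constant.

(c) Consider two Smith models in the plane, on a network containing noncollinear stations $s_1,s_2,s_3$. The left side of (\ref{e:lss}) is $2h^T(\Sigma_{DA}^{-1}-\Sigma_{AM}^{-1})h$ with $h=\sum_jw_j(s_j-s_i)$. Every vector can be written as $\sum_{j\le3}c_js_j$ with $\sum_jc_j=0$, and after a change of sign at most one $c_j$ is negative. So the criterion is that $\Sigma_{AM}-\Sigma_{DA}$ is positive semidefinite.
\end{example}

\section{Dependence at small distances}\label{s:small}

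\subsection{A bound on the total change in dependence}

We now allow the annual law to be any max-stable law. We need the following transport inequality from \cite{talagrand}.

\begin{theorem}[Talagrand, 1996]\label{t:tal}
Let the probability measure $\pi$ have density $\rho$ with respect to $N(0,I)$ on $\R^J$. There is a coupling of $z\sim N(0,I)$ and $\widetilde z\sim\pi$ with $\E|z-\widetilde z|^2\le2\int\log\rho\,d\pi$.
\end{theorem}

\begin{theorem}\label{t:budget}
Consider an attainable pair on stations $0,1,\dots,J$ whose daily law is Brown--Resnick. Suppose that the daily increments $G(s_j)-G(s_0)$ have variances $a_j^2>0$ and correlation matrix $R$, with largest eigenvalue $\|R\|$. Then the profiles seen from station $0$ can be coupled so that
\begin{equation}\label{e:transport}
\sum_{j=1}^J a_j^{-2}\,\E\big(\log\Theta_j^{DA}-\log\Theta_j^{AM}\big)_+^2\le2\|R\|\log(1/\theta_0).
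\end{equation}
If all stations have the same extremal index $\theta$, then
\begin{equation}\label{e:budget}
\sum_{j=1}^J\frac{e^{-a_j^2}}{a_j^2}\,\{\chi_{AM}(0,j)-\chi_{DA}(0,j)\}^2\le2\|R\|\log(1/\theta).
\end{equation}
\end{theorem}

\begin{proof}
Write $\Theta^{DA}=\Psi(z)$, where $z\sim N(0,I)$ and $\log\Psi_j(z)=a_j(R^{1/2}z)_j-a_j^2/2$. The vector $\widetilde\Theta$ of Proposition \ref{p:day} has a density $\rho\le1/\theta_0$ with respect to $\law(\Theta^{DA})$. Apply Theorem \ref{t:tal} to the density $\rho\circ\Psi$. Then $\Psi(\widetilde z)$ has the law of $\widetilde\Theta$, and $\E|z-\widetilde z|^2\le2\log(1/\theta_0)$.

Draw $\Theta^{AM}$ from its conditional law given $\widetilde\Theta=\Psi(\widetilde z)$. Since $\Theta^{AM}\ge\Psi(\widetilde z)>0$,
\[
a_j^{-1}\big(\log\Theta_j^{DA}-\log\Theta_j^{AM}\big)_+\le\big|\big(R^{1/2}(z-\widetilde z)\big)_j\big|.
\]
Squaring, summing and taking expectations gives (\ref{e:transport}).

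If the extremal indices are equal, (\ref{e:profile}) gives $\E\Theta_j^{AM}\le1=\E\Theta_j^{DA}$. Hence $\E(\Theta_j^{AM}-\Theta_j^{DA})_+\le\E(\Theta_j^{DA}-\Theta_j^{AM})_+$. The function $\min(1,\cdot)$ is nondecreasing and 1-Lipschitz, so
\begin{align*}
|\chi_{AM}(0,j)-\chi_{DA}(0,j)|&\le\E(\Theta_j^{DA}-\Theta_j^{AM})_+\\
&\le\E\big[\Theta_j^{DA}\big(\log\Theta_j^{DA}-\log\Theta_j^{AM}\big)_+\big].
\end{align*}
Since $\E(\Theta_j^{DA})^2=e^{a_j^2}$, the Cauchy--Schwarz inequality and (\ref{e:transport}) give (\ref{e:budget}).
\end{proof}

The next example shows that the square and the logarithm in (\ref{e:budget}) are both of the right order.

\begin{example}
Let $W^{DA}=(1,e^{\eta_1},\dots,e^{\eta_J})$ with independent $\eta_j\sim N(-1/2,1)$, so that $a_j=1$ and $R=I$. The density $p$ of $\eta_j$ satisfies $p(-x)=e^xp(x)$. Thus weighting by $e^{\eta_j}$ only reverses the sign of $\eta_j$, and
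\[
\E\big[(1-e^{\eta_j})_+\,\big|\,|\eta_j|\big]=\tanh(|\eta_j|/2).
\]
Let $H=\sum_j\tanh(|\eta_j|/2)$, and let $B$ be the event that $H$ is below its $\theta$-quantile. By Proposition \ref{p:build}, the annual law with $W^{AM}=W^{DA}1_B$ is attainable. All its extremal indices equal $\theta$, because $B$ depends only on the $|\eta_j|$. By symmetry,
\[
\chi_{AM}(0,j)-\chi_{DA}(0,j)=\{\E H-\E(H\mid B)\}/J .
\]
The central limit theorem and uniform integrability show that this is asymptotic to $\sqrt{v/J}\,\phi(\Phi^{-1}(\theta))/\theta$ as $J\to\infty$, where $v=\var\tanh(|\eta_1|/2)$. So the sum in (\ref{e:budget}) would be unbounded in $J$ with any power below 2. With the power 2, its limit is asymptotic to $2e^{-1}v\log(1/\theta)$ as $\theta\to0$.
\end{example}

\subsection{Rough fields}

For a rough field, increments over very different lags are almost uncorrelated. The sum in Theorem \ref{t:budget} can then run over infinitely many scales while its bound stays finite. We use the following conditions.
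\begin{itemize}
\item[(B1)] The pair of fields is attainable on a nonempty open set $\mathcal S\subset\R^d$, with extremal index $\theta(s)>0$ at $s$.
\item[(B2)] The daily field is Brown--Resnick with variogram $\gamma_{DA}$.
\item[(B3)] $\gamma_{DA}(h)/|h|^2\to\infty$ as $h\to0$.
\end{itemize}
For a power variogram, (B3) means $\alpha<2$.

\begin{theorem}\label{t:rough}
Assume (B1)--(B3).
\begin{itemize}
\item[(i)] If $\theta$ is constant, then for any annual max-stable law and every $s\in\mathcal S$,
\[
\lim_{h\to0}\frac{1-\chi_{AM}(s,s+h)}{1-\chi_{DA}(s,s+h)}=1 .
\]
\item[(ii)] If the annual field is Brown--Resnick, then $\gamma_{AM}(h)/\gamma_{DA}(h)\to1$ as $h\to0$. Here $\theta(\cdot)$ is arbitrary.
\item[(iii)] If in (ii) both variograms are power variograms, then $\gamma_{AM}=\gamma_{DA}$ and $\theta$ is constant on $\mathcal S$. Hence $V_{AM}=\theta V_{DA}$ on every network in $\mathcal S$.
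\end{itemize}
\end{theorem}

\begin{proof}
We first show that every sequence of nonzero lags tending to $0$ has a subsequence $(h_j)$ for which the networks $s,s+h_1,\dots,s+h_J$ satisfy $\|R\|\le2$ for all $J$. A continuous variogram has a representation
\[
\gamma_{DA}(h)=h^TCh+\int|e^{i\omega^Th}-1|^2\Lambda(d\omega),\qquad
\int\min(1,|\omega|^2)\,\Lambda(d\omega)<\infty .
\]
Split the integral at $|\omega|=r$. The covariance of the increments over $h$ and $h'$ is then bounded in absolute value by
\[
|h||h'|\Big(\|C\|+\int_{|\omega|\le r}|\omega|^2\Lambda(d\omega)\Big)
+2\Lambda(|\omega|>r)^{1/2}\gamma_{DA}(h')^{1/2}.
\]
Divide by $\gamma_{DA}(h')^{1/2}$, let $h'\to0$ using (B3), and then let $r\to\infty$. For fixed $h$, the correlation tends to $0$. We can therefore choose the subsequence inductively with $s+h_j\in\mathcal S$, $0<a_j\le1$ and $|R_{jk}|\le2^{-\max(j,k)}$ for $j\ne k$. The absolute row sums of $R$ are then at most 2, and so is $\|R\|$.

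(i) Along such a subsequence, the series in (\ref{e:budget}) converges. Hence $\chi_{AM}-\chi_{DA}=o(a_j)$, while $1-\chi_{DA}\sim a_j/\sqrt{2\pi}$. Every sequence of lags has such a subsequence, so the limit follows.

(ii) By Theorem \ref{t:network}, the ratio is at most 1. If it does not tend to 1, there is a subsequence as above on which $b_j:=\gamma_{AM}(h_j)^{1/2}\le\beta a_j$ for some $\beta<1$. Put $\ell_j=\log\{\theta(s+h_j)/\theta(s)\}$. Apply (\ref{e:half}) to the two stations $s+h_j$ and $s$, with the first as base and with $x=-\ell_j$. This gives
\[
\theta(s+h_j)/2\le\Phi(a_j/2-\ell_j/a_j).
\]
If $\ell_j>0$, the left side exceeds $\theta(s)/2$. Hence in all cases
\[
\ell_j/a_j\le L:=\tfrac12-\Phi^{-1}(\theta(s)/2).
\]
Now take $s$ as base. The variable $Z_j'=a_j^{-1}\log\Theta_j^{AM}$ is normal with mean at most $L$ and standard deviation at most $\beta$. The variable $Z_j=a_j^{-1}\log\Theta_j^{DA}$ is normal with mean at least $-1/2$ and variance 1. Under any coupling, with $N$ standard normal,
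\begin{align*}
\E(Z_j-Z_j')_+&\ge\E(Z_j-x)_+-\E(Z_j'-x)_+\\
&\ge\E(N-\tfrac12-x)_+-\E(\beta N+L-x)_+ .
\end{align*}
The last expression does not depend on $j$, and it is positive for large $x$ because $\beta<1$. This contradicts (\ref{e:transport}) for large $J$.

(iii) Two power variograms whose ratio tends to 1 along every ray are equal. Take distinct $s,s'\in\mathcal S$, and put $a^2=\gamma_{DA}(s-s')$ and $\ell=\log\{\theta(s')/\theta(s)\}$. By (\ref{e:half}),
\[
\theta(s)\,\Phi\Big(\frac a2+\frac{x-\ell}{a}\Big)\le\Phi\Big(\frac a2+\frac xa\Big)\qquad\text{for all }x.
\]
Letting $x\to-\infty$ forces $\ell\ge0$. Interchanging the stations gives $\ell=0$.
\end{proof}

Theorem \ref{t:budget} also measures the passage from a network to a region. Let $\gamma_{DA}$ be a power variogram with $\alpha<2$, and let $\gamma_{AM}=\beta^2\gamma_{DA}$ with $0<\beta<1$. Their difference is a variogram, so by Theorem \ref{t:network} the pair occurs on every finite network for some common $\theta$. Put $D=2^J+1$ equally spaced stations on a fixed segment, and use the dyadic lags from one end. With $r=2^{-|j-k|}$,
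\[
0\le R_{jk}=\frac{1+r^\alpha-(1-r)^\alpha}{2r^{\alpha/2}}\le r^{\alpha/2}+r^{1-\alpha/2},
\]
so $\|R\|$ is bounded in $J$. The terms of (\ref{e:budget}) are positive and tend to $(1-\beta)^2/(2\pi)$ as the lag shrinks. Therefore $\theta\le D^{-c}$ for some $c>0$ that does not depend on $D$.

\subsection{Smooth fields}

For a differentiable field, the increments at different small scales are strongly correlated and the preceding argument fails. We use instead the fact that a few days must supply the annual maxima at all sites, so one of them supplies a positive fraction. In the next statement, $\mu_{DA}$ and $\mu_{AM}$ are the exponent measures on the space of continuous functions $C(I)$.

\begin{proposition}\label{p:contact}
Suppose that a pair is attainable on a closed segment $I$. Suppose also that $W^{DA}$ and $W^{AM}$ have positive continuous paths on $I$ with integrable suprema. Then there are jointly distributed random functions $U$ and $U'$ with $\law(U)\ll\mu_{DA}$ and $\law(U')\ll\mu_{AM}$, such that $\{s\in I:U(s)=U'(s)\}$ has positive length a.s.
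\end{proposition}

\begin{proof}
See Appendix B.
\end{proof}

The hypothesis on the paths holds for Brown--Resnick fields when $G$ and $\theta$ are continuous, since the supremum of a continuous Gaussian process on $I$ has all exponential moments.

\begin{theorem}\label{t:smooth}
Assume (B1) and (B2), and let the annual field be Brown--Resnick.
\begin{itemize}
\item[(i)] Suppose that the daily field is a Smith model and $\gamma_{AM}$ is a power variogram. Then the annual field is a Smith model with $\Sigma_{AM}-\Sigma_{DA}$ positive semidefinite. If $\theta$ is twice continuously differentiable, then
\begin{equation}\label{e:hess}
\nabla^2\log\theta(s)=\Sigma_{AM}^{-1}-\Sigma_{DA}^{-1},\qquad s\in\mathcal S .
\end{equation}
In particular, a constant extremal index forces $\Sigma_{AM}=\Sigma_{DA}$. Conversely, every pair of Smith models with $\Sigma_{AM}-\Sigma_{DA}$ positive semidefinite is attainable on $\R^d$ for some $\theta$ satisfying (\ref{e:hess}).
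\item[(ii)] Suppose that both variograms are of Mat\'ern type and $\theta$ is constant. Then they have the same smoothness $\nu$ and the same value of $\sigma^2\kappa^{2\nu}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Theorem \ref{t:network} gives $\gamma_{AM}(h)\le h^T\Sigma_{DA}^{-1}h$ for all small $h$. Hence the annual exponent is 2 and the matrices are ordered. Put
\[
\psi(s)=\log\theta(s)+\tfrac12s^T(\Sigma_{DA}^{-1}-\Sigma_{AM}^{-1})s .
\]
If (\ref{e:hess}) fails, $\psi$ is strictly convex or strictly concave on some closed segment $I\subset\mathcal S$. By (\ref{e:smith}), the difference $\log U'-\log U$ in Proposition \ref{p:contact} is $\psi$ plus an affine function. It has at most two zeros on $I$, which is a contradiction.

For the converse, let $\theta_*=(\det\Sigma_{DA}/\det\Sigma_{AM})^{1/2}$, and define $\theta$ by $\psi\equiv\log\theta_*$. Then
\[
W^{AM}(s)=\theta_*\exp\{Z^Ts-\tfrac12s^T\Sigma_{DA}^{-1}s\},\qquad Z\sim N(0,\Sigma_{AM}^{-1}).
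\]
The density of $Z$ is at most $1/\theta_*$ times the $N(0,\Sigma_{DA}^{-1})$ density. Proposition \ref{p:build} therefore applies on every network, with $r=1$ and $Q_1=W^{AM}$.

(ii) See Appendix C.
\end{proof}

For known $\nu$ and $d\le3$, the product $\sigma^2\kappa^{2\nu}$ is the parameter that can be estimated consistently from one Gaussian realization on a bounded region (Zhang \cite{zhang}). The last example shows that the remaining parameter can change, and that the Schlather model behaves differently.

\begin{example}\label{x:ou}
Let $\mathcal S=(0,L)$, and let $G$ be the stationary Ornstein--Uhlenbeck process with variogram $c(1-e^{-\kappa|h|})/\kappa$, where $c,\kappa>0$. For fixed $c$, Girsanov's theorem shows that its law on $C[0,L]$ has density
\[
\sqrt\kappa\,\exp\Big\{\frac{\kappa L}2-\frac{\kappa}{2c}\big(G(0)^2+G(L)^2\big)-\frac{\kappa^2}{2c}\int_0^LG(s)^2ds\Big\}
\]
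with respect to a measure that does not depend on $\kappa$. So, for a common $c$ and $\kappa_{AM}\ge\kappa_{DA}$,
\begin{equation}\label{e:ou}
\law(G_{AM})\le(\kappa_{AM}/\kappa_{DA})^{1/2}e^{(\kappa_{AM}-\kappa_{DA})L/2}\,\law(G_{DA}).
\end{equation}

(a) Two Brown--Resnick fields with such variograms are attainable on $\mathcal S$, for some $\theta$, if and only if $c_{AM}=c_{DA}$ and $\kappa_{AM}\ge\kappa_{DA}$. Necessity follows from Theorems \ref{t:rough}(ii) and \ref{t:network}. For sufficiency, note that with constant $\theta$ both spectral fields are constant multiples of $e^G$. By (\ref{e:ou}), Proposition \ref{p:build} applies with $r=1$ and a small $\theta$ that does not depend on the network.

(b) Replace $e^G$ by the positive part of $G$. The same argument shows that Schlather models with correlations $e^{-\kappa|h|}$ and $\kappa_{AM}>\kappa_{DA}$ are attainable on $\mathcal S$ with constant $\theta$. Here $1-\chi=\{(1-e^{-\kappa|h|})/2\}^{1/2}$ by \cite{schlather}. The annual maxima are thus less dependent than the daily extremes at every lag, and the ratio in Theorem \ref{t:rough}(i) tends to $(\kappa_{AM}/\kappa_{DA})^{1/2}>1$.
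\end{example}

\section{Discussion}

Whether a threshold fit describes the annual maxima depends on the model and on where the model is assumed to hold. Suppose that Brown--Resnick models hold at both time scales, but only at the stations. Then clustering can change the variogram, in exactly the ways allowed by (\ref{e:lss}). The daily model can understate the pairwise dependence of the annual maxima, but it cannot overstate it.

If power variogram models hold throughout a region, the two dependence parameters are equal, provided in the Smith case that the extremal index is constant. The identification made in \cite{js} then needs no independence of the days. A persistent difference between the two fits cannot be explained by clustering alone. It indicates that a model is wrong, that a limit has not been reached, or that the extremal index is zero. The Schlather model gives no such guarantee.

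Two questions remain open. Theorem \ref{t:network} decides whether some positive extremal index is possible on a network, but it does not give the largest one. On a region, we have necessary conditions for general rough variograms and complete answers for some parametric families, but no criterion that covers all variograms.

\section*{Appendix}

\noindent\textbf{A. Proof of Proposition \ref{p:gauss}}
\medskip

Write $\xi=m+A^{1/2}z$ with $z\sim N(0,I)$. We claim that for every $z$ the polyhedron
\[
\{g\in\R^p:B^{1/2}g\le A^{1/2}z\}
\]
contains a point with $|g|\le|z|$. If it does not, the compact convex set $\{B^{1/2}g:|g|\le|z|\}$ is strictly separated from the closed convex set $A^{1/2}z-[0,\infty)^p$. The separating vector $w$ can be taken nonnegative, and then
\[
w^TA^{1/2}z<-|z|\,|B^{1/2}w|\le-|z|\,|A^{1/2}w|,
\]
where the last step uses copositivity. This contradicts the Cauchy--Schwarz inequality and proves the claim.

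Let $g=g(z)$ be the point of least norm in the polyhedron, so that $|g|\le|z|$. It is the least-norm solution of its active constraints. Hence it is the shortest feasible one among finitely many linear functions of $z$, and so it is a Borel function of $z$.

Choose $\epsilon>0$ with $3\epsilon\|B^{1/2}\|\le\min_j(m_j-m_j')$. Move $g$ towards the origin by putting $g'=(1-2\epsilon/|g|)_+\,g$, with $g'=0$ if $g=0$. Let $v=g'+e$, where $e$ is independent of $z$ and uniform on the ball of radius $\epsilon$. Then $|v-g|\le3\epsilon$, and so
\[
\widetilde\xi:=m'+B^{1/2}v\le m+B^{1/2}g\le\xi .
\]

It remains to bound the law of $v$. Its density at $x$ is a constant times $P(|g'-x|\le\epsilon)$, and is therefore bounded. If $|x|>\epsilon$, the event $|g'-x|\le\epsilon$ implies $|g'|\ge|x|-\epsilon>0$, and hence $|z|\ge|g|\ge|x|+\epsilon$. Since $P(|z|\ge r)\le C(1+r)^pe^{-r^2/2}$, the density at such $x$ is at most
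\[
C'(1+|x|)^pe^{-\epsilon|x|}e^{-|x|^2/2}.
\]
Thus $\law(v)\le K\,N(0,I)$ for some finite $K$. Applying the map $x\mapsto m'+B^{1/2}x$ gives $\law(\widetilde\xi)\le K\law(\eta)$. \qed

\bigskip
\noindent\textbf{B. Proof of Proposition \ref{p:contact}}
\medskip

Put $c=\E\inf_IW^{AM}>0$, $C=\E\sup_IW^{DA}<\infty$ and $K=2C/c$. Fix $D$ equally spaced stations spanning $I$, and a sequence that attains the pair on them. Let $N$ count the days $t\le M$ with $\max_iX_{ti}>u_M$, and let
\[
B_M=\{\min_iY_{Mi}>u_M,\ N\le K\}.
\]
By (\ref{e:vague}), $\lim\lambda_MP(\min_iY_{Mi}>u_M)\ge c$ and $\lim\lambda_M\E N\le C$. Markov's inequality gives $\liminf\lambda_MP(B_M)\ge c/2$.

On $B_M$, every station attains its maximum on one of the $N$ days. Hence some day attains the maximum at $D/K$ or more stations. Let $\tau$ be the first such day. Conditionally on $B_M$, the laws of $X_\tau/u_M$ and $Y_M/u_M$ are at most $1/\{\lambda_MP(B_M)\}$ times the two measures on the left in (\ref{e:vague}), restricted to $\{\max_ix_i>1\}$. These restricted measures converge weakly, so the pair is tight. Let $(x,y)$ be a subsequential limit as $M\to\infty$. Its marginal laws are at most $2/c$ times the exponent measures of the network, restricted to the same set. Moreover, $x$ and $y$ agree in at least $D/K$ coordinates, since this is a closed condition.

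Extend $x$ and $y$ to continuous functions $U_D$ and $U_D'$ on $I$, using the conditional distributions of $\mu_{DA}$ and $\mu_{AM}$ given the values at the stations. Then
\[
\law(U_D)\le\frac2c\,\mu_{DA}\big|_{\{\sup>1\}},\qquad
\law(U_D')\le\frac2c\,\mu_{AM}\big|_{\{\sup>1\}} .
\]
The right sides are finite measures on $C(I)$ that do not depend on $D$. So $(U_D,U_D')$ is tight, and any subsequential limit $(U,U')$ as $D\to\infty$ obeys the same bounds. By Skorokhod's representation, we may assume uniform convergence a.s. For each $n\ge1$, the average of $(1-n|U_D-U_D'|)_+$ over the stations is at least $1/K$. In the limit,
\[
\int_I(1-n|U-U'|)_+\,ds\ge|I|/K .
\]
Letting $n\to\infty$ shows that $\{U=U'\}$ has length at least $|I|/K$. \qed

\bigskip
\noindent\textbf{C. Proof of Theorem \ref{t:smooth}(ii)}
\medskip

Restrict both Gaussian fields to a line that meets $\mathcal S$, and take a closed segment $I\subset\mathcal S$ on it. Each restriction has continuous paths and spectral density
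\[
f(\omega)=c_\nu\sigma^2\kappa^{2\nu}(\kappa^2+\omega^2)^{-\nu-1/2}.
\]
Fix an integer $k$ larger than both values of $\nu$, and let $\delta_h^k$ denote the $k$th forward difference with step $h>0$. Substituting $x=\omega h$ and using monotone convergence gives, as $h\to0$,
\begin{equation}\label{e:v}
v(h):=\var\delta_h^kG(s)=\int|e^{i\omega h}-1|^{2k}f(\omega)\,d\omega\sim c_{\nu,k}\,\sigma^2\kappa^{2\nu}h^{2\nu},
\end{equation}
with $0<c_{\nu,k}<\infty$. Hence $r=\lim_{h\to0}\{v_{DA}(h)/v_{AM}(h)\}^{1/2}$ exists in $[0,\infty]$, and it suffices to prove that $r=1$.

The functions $(e^{i\omega h}-1)^k/v(h)^{1/2}$ have norm 1 in $L^2(f)$. Because $k>\nu$, they tend to $0$ pointwise, and therefore weakly. So we can choose $h_j\downarrow0$ such that, for both fields, the correlation of $\delta_{h_j}^kG(s)$ and $\delta_{h_l}^kG(s)$ is at most $2^{-\max(j,l)}$ in absolute value for $j\ne l$. For $g\in C(I)$, define
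\[
F_J(s;g)=\frac1J\sum_{j=1}^J1\big\{s+kh_j\in I,\ |\delta_{h_j}^kg(s)|\le v_{DA}(h_j)^{1/2}\big\}.
\]
By the Hermite expansion, functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. Thus $\var F_J(s;G)=O(1/J)$ for both fields. At interior points $s$, the means converge to $p_{DA}=2\Phi(1)-1$ and $p_{AM}=2\Phi(r)-1$ respectively. Along a subsequence of $J$, therefore, $F_J(s;G)$ converges to the corresponding constant for almost every $s$, almost surely.

Adding a constant to $g$ does not change $F_J$, and $\theta$ is constant. By absolute continuity, the same two limits hold for $\log U$ and $\log U'$, where $U$ and $U'$ come from Proposition \ref{p:contact}. Let $\Gamma=\{U=U'\}$. The $j$th indicators for $\log U$ and $\log U'$ agree whenever $s,s+h_j,\dots,s+kh_j$ all lie in $\Gamma$. Hence
\[
\int_\Gamma|F_J(s;\log U)-F_J(s;\log U')|\,ds\le\frac1J\sum_{j=1}^J\sum_{l=1}^k|\Gamma\setminus(\Gamma-lh_j)| .
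\]
The right side tends to $0$, by continuity of translation in $L^1$. Along the subsequence, the left side tends to $|\Gamma|\,|p_{DA}-p_{AM}|$. Since $|\Gamma|>0$, we get $r=1$, and (\ref{e:v}) gives the assertion. \qed

\end{document}
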